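# Sociopathic Knowledge Bases with Calibrated Rules: How Much Can Efficient Rule Deletion Recover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilkins and Ma showed that it is NP-hard to find the best subset of a set of probabilistic rules. Their reduction builds a formula into the evidence combination function. This paper fixes that function to be either addition or Mycin's, with threshold zero, and requires every certainty factor to equal its statistical value on the training set.

Suppose that rule strengths lie in a fixed interval [c, c′] ⊂ (0, 1), that at most k rules fire on any instance, and that some subset of the rules makes *no* errors. For large k and c < c′, it is NP-hard to find a subset with error rate below 1/2 − O(log k / k), while a polynomial algorithm reaches 1/2 − Ω(1/k). For c = c′ the bounds match: unless P = NP, the best polynomial guarantee is 1/2 − Θ(k^{−1/3}). Under Mycin's function, deciding whether a calibrated knowledge base is sociopathic at all is NP-complete.

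## 1 Introduction

An expert system that reasons under uncertainty pools the evidence of many imperfect rules. Each rule may summarize the case library accurately, and the system may still improve when some rules are removed. Wilkins and Ma (1989) call such a knowledge base *sociopathic*. Their main theorem states that choosing the best rules to remove is NP-hard.

That theorem does not say whether the difficulty arises with the combination functions used in practice, with strengths computed from data, or when an approximate answer will do. We show that (a) it arises under all three conditions at once, (b) an efficient method can guarantee little more than guessing, even when a perfect subset exists, and (c) the achievable gain can be determined up to a logarithmic factor, and up to a constant factor when all rules are equally strong.

Section 2 describes the rules, and section 3 the debugging problem. Section 4 proves the hardness theorem. Section 5 gives the algorithm that shows how sharp it is. Earlier work is discussed in section 6.

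We use the following terminology. There are n rules for a single hypothesis and m training instances, of which m₊ > 0 are positive and m₋ > 0 are negative. Instances may be repeated. A rule *fires* on an instance that satisfies its premise. A rule is *confirming* if its certainty factor CF is positive and *disconfirming* if it is negative. Its *strength* is |CF|. We write [t] = {1, …, t}, and log is to base 2.

## 2 Inexact Reasoning with Calibrated Rules

Suppose a rule fires on a fraction x₁ of the positive instances and a fraction x₂ of the negative ones. The certainty factor that Wilkins and Ma assign to it, following Heckerman (1986), simplifies to

$$CF=\frac{x_1-x_2}{\max(x_1,x_2)}. \tag{1}$$

So a rule has strength c exactly when its firing rate on the class it favors is λ = 1/(1−c) times its rate on the other class.

**Definition 1 (Calibrated Knowledge Base).** *A knowledge base is calibrated if every rule satisfies (1) exactly on the training set. For 0 < c ≤ c′ < 1, the class K(c, c′, k) consists of the calibrated knowledge bases in which all strengths lie in [c, c′] and at most k rules fire on each instance.*

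We consider two combination functions F. One is the sum of the certainty factors. The other is Mycin's, which combines x and y into x+y−xy if both are nonnegative, into x+y+xy if both are nonpositive, and into (x+y)/(1−min(|x|,|y|)) otherwise.

Put φ(x) = x for the sum, and φ(x) = −sgn(x) ln(1−|x|) for Mycin's function. In both cases φ(F(x,y)) = φ(x) + φ(y). The threshold is zero throughout, so an instance is diagnosed positive exactly when the values φ(CF) of the retained rules that fire on it have a positive sum.

## 3 Debugging Calibrated Rule Sets

Changing a strength would violate (1), so we debug by deletion. For a subset S of the rules, let z(S) be the number of misdiagnoses, and let z\* be the minimum of z(S). This is the bipartite graph minimization problem of Wilkins and Ma, with equal instance weights and no lower bound on |S|. Any bipartite graph can occur, since each rule can have its own finding as premise.

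We regard a calibrated rule of strength at least c as individually good. A knowledge base of such rules is *sociopathic* if z\* is smaller than the error of the full rule set.

If z\* = 0, an error rate of 1/2 is easy to obtain. The empty set is correct on every negative instance, and the set of all confirming rules is correct on every positive one. The question is how far below 1/2 an efficient method can go.

## 4 Hardness of Minimizing Sociopathic Interactions

**Theorem 1.** *Let F be the sum or Mycin's function, and fix rationals 0 < c ≤ c′ < 1. Put*

$$g(k)=\begin{cases}(\log k)/k & \text{if } c<c',\\ k^{-1/3} & \text{if } c=c'.\end{cases}$$

*There are constants C and k₀ for which the following hold.*

*(a) For every fixed k ≥ k₀, it is NP-hard to distinguish members of K(c, c′, k) with z\* = 0 from those with z\* ≥ (1/2 − C g(k))m.*

*(b) If the number of rules firing on an instance is unrestricted, the same holds with g(n) in place of g(k), for knowledge bases with n ≥ k₀ rules. In this part the reduction is deterministic for c < c′, and randomized with bounded error for c = c′.*

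Below, implied constants may depend on F, c and c′ only.

### 4.1 Blocks and masking weights

A *block system* is a family of N subsets of a set V, called blocks. Each block has two or three elements, and each element lies in between one and six blocks. A subset of V *satisfies* a block if it contains exactly one of its elements.

**Lemma 1.** *There is a constant η ∈ (0,1) such that it is NP-hard to distinguish block systems in which some set satisfies every block (the yes case) from those in which every set fails at least ηN blocks (the no case).*

**Proof:** Consider 3CNF formulas with three distinct variables per clause and five clauses per variable. For some η₀ > 0, it is NP-hard to distinguish satisfiable formulas from those in which every assignment fails an η₀ fraction of the clauses (Feige, 1998).

We apply the standard reduction to one-in-three satisfiability, a problem due to Schaefer (1978). Each variable x gives a block {x, ¬x}. Each clause ℓ₁ ∨ ℓ₂ ∨ ℓ₃ gives four new elements and the blocks

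{¬ℓ₁, e₁, e₂}, {ℓ₂, e₂, e₃}, {¬ℓ₃, e₃, e₄}.

An assignment extends to satisfy these three blocks exactly when it satisfies the clause. A failed block affects at most five clauses, and there are 18/5 blocks per clause. Hence η = η₀/18 suffices. □

By taking disjoint copies, we may assume that N is as large as needed. Put δ = η/6.

The next ingredient is a weighted sum whose sign is hidden once any δ fraction of its positive terms is withheld. Let U₁, …, U_t and h be positive integers, and let a₁, …, a_t, b₁, …, b_t be independent uniform bits. Define

$$T=\sum_{j=1}^t U_j(a_j-b_j),\qquad X_J=\sum_{j\in J}U_ja_j,\qquad \rho=P(T=h)=P(T=-h).$$

**Definition 2 (Masking Weights).** *The pair (U, h) is ε-masking if, for every J ⊆ [t] with |J| ≥ δt and every integer x,*

$$P(X_J=x)^2\le\varepsilon\rho,\qquad |P(X_J=x+h)-P(X_J=x)|\le\varepsilon\rho. \tag{2}$$

**Lemma 2.** *(a) The weights U_j = 1, with h = 1, are O(t^{−1/2})-masking.*

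*(b) Fix γ ∈ (0,1]. There are constants h and C₀ such that, for every large integer M and every t with C₀ log M ≤ t ≤ √M, one can compute in time polynomial in M integers U_j ∈ [M, (1+γ)M) that are O(M^{−1/2})-masking.*

The proof is in Appendix 1.

Write P₊ and P₋ for probability conditioned on T = h and on T = −h. Let |J| ≥ δt, and let ω denote all the bits except the a_j with j ∈ J. Then T = X_J + T′(ω) for some function T′, and

$$P_\pm(\omega)=P(\omega)\,P\big(X_J=\pm h-T'(\omega)\big)/\rho .$$

By (2), these two distributions have ℓ₁ distance at most 2ε, and each is at most √(ε/ρ) times P. So every event A determined by ω satisfies

$$|P_+(A)-P_-(A)|\le\varepsilon,\qquad P_\pm(A)\le\sqrt{\varepsilon/\rho}\;P(A). \tag{3}$$

Complementing all bits exchanges P₊ and P₋. Together with (3) for J = [t]∖{j} and t ≥ 2, this gives

$$P_\pm(a_j=1),\ P_\pm(b_j=1)\ \in\ \left[\tfrac{1-\varepsilon}{2},\tfrac{1+\varepsilon}{2}\right]. \tag{4}$$

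### 4.2 Proof of Theorem 1

We reduce from Lemma 1. The reduction has two large parameters t and k, with 4t ≤ k ≤ n, where n is the number of rules defined below. If c < c′ we also require t ≥ C₁ log k, for a large constant C₁.

**1. Input transformation: the rules.** For each *position* j ∈ [t], create a confirming rule θ(j,B) for every block B and a disconfirming rule r(j,v) for every v ∈ V. Then tN ≤ n ≤ 4tN. All rules at position j get strength c_j = 1 − 1/λ_j, where λ_j is a multiple of 1/Λ for an integer Λ. We choose ε-masking weights and a scale u > 0 so that

$$|\varphi(c_j)-uU_j|\le \frac{u}{10t}. \tag{5}$$

- If c = c′, use Lemma 2(a), so that ε = O(t^{−1/2}). Take c_j = c and u = φ(c), and let Λ be the denominator of 1/(1−c).
- If c < c′, fix rationals w and γ ∈ (0,1] with φ(c) < w < (1+γ)w < φ(c′). Use Lemma 2(b) with M = k², so that ε = O(1/k). Put u = w/M and Λ = ⌈20t/u⌉. Choose λ_j within 2/Λ of the solution of φ(1−1/λ) = uU_j. The left side is 1−1/λ or ln λ, and both are 1-Lipschitz for λ ≥ 1. So (5) holds, and c_j ∈ [c, c′] for large k.

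In both cases we may assume ε ≤ c/4.

**2. Input transformation: the core instances.** Take the Margulis–Gabber–Galil graph on ℤ_N × ℤ_N. It is 8-regular, and its nontrivial normalized eigenvalues have absolute value at most ξ = 5√2/8 (Hoory et al., 2006, section 8). Let vertex (i, i′) name the i-th block. A walk on t vertices then names blocks B₁, …, B_t, each uniformly distributed when the walk is random.

For every such walk and every (a,b) with T = ±h, create Λ copies of an instance on which exactly these rules fire:

- θ(j,B_j), for each j with a_j = 1;
- r(j,v) for all v ∈ B_j, for each j with b_j = 1.

The instance is positive if T = h and negative if T = −h. At most 4t rules fire on it. These instances form the *core*, which has the same number m₀ of instances in each class.

**3. Input transformation: calibration.** Consider a rule at position j. Let f be its number of core firings in the class it favors, and f′ its number in the other class. Its *demand* is the integer λ_j f′ − f.

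By (4), both f and f′ are within a factor 1 ± ε of e·m₀/(2N). Here e = 1 for θ(j,B), and e ∈ [1,6] is the number of blocks containing v for r(j,v). Since λ_j ≥ 1+c and ε ≤ c/4,

$$\frac{c\,m_0}{8N}\ \le\ \text{demand}\ \le\ \frac{6m_0}{(1-c')N}. \tag{6}$$

Let Δ be the largest demand, and put E = ⌈nΔ/k⌉. Then E ≥ Δ and E = O(tm₀/k). Add E positive and E negative instances.

List the confirming rules, repeating each one consecutively as often as its demand, and deal the list cyclically to the new positive instances. Deal the disconfirming rules to the new negative instances in the same way. A new instance fires exactly the rules dealt to it.

No instance receives a rule twice, because Δ ≤ E. None receives more than k rules, because nΔ ≤ kE. By (6), the confirming list has length at least ctm₀/8, which exceeds E for large k. So every new positive instance receives a rule.

The two classes have equal size, and each rule now fires λ_j f′ times in its favored class and f′ times in the other. The knowledge base therefore belongs to K(c, c′, k).

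**4. Justification: the yes case.** Given a rule set S and a walk, let σ_j be 1 if θ(j,B_j) ∈ S and 0 otherwise. Let y_j be the number of v ∈ B_j with r(j,v) ∈ S. Put

$$Y=\sum_{j=1}^tU_j(\sigma_ja_j-y_jb_j).$$

By (5), the sum of the values φ(CF) on a core instance differs from uY by at most 0.4u. Since Y is an integer,

$$Y\ge1\ \Longrightarrow\ \text{positive diagnosis}\ \Longrightarrow\ Y\ge0. \tag{7}$$

Suppose V\* satisfies every block. Retain all confirming rules, and all r(j,v) with v ∈ V\*. Then Y = T, so the core is diagnosed correctly. Each new positive instance fires at least one retained confirming rule and no disconfirming rule. The new negative instances fire no confirming rule. Hence z\* = 0.

**5. Justification: the no case.** The *advantage* of S is its true positive rate minus its false positive rate on the core. We claim that every S has advantage at most

$$(2h+2)\varepsilon+2e^{-\kappa t},\qquad \kappa=\eta^2(1-\xi)/16. \tag{8}$$

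We use the Chernoff bound for expander walks (Healy, 2008). It states that, for functions f₁, …, f_t from the vertices to [0,1] and a random walk v₁, …, v_t, the sum Σ f_j(v_j) deviates from its mean by at least xt with probability at most 2exp(−x²(1−ξ)t/4).

For each j, the set {v : r(j,v) ∈ S} fails at least ηN blocks, so y_j ≠ 1 with probability at least η. Thus, except for a fraction 2e^{−κt} of the walks, y_j ≠ 1 at ηt/2 or more positions. The walk has the same distribution in both classes and is independent of (a,b). It therefore suffices to fix a walk with that many such positions and bound the conditional advantage by (2h+2)ε.

Choose a set J of at least t/2 positions on which σ_j is constant, and define ω as in section 4.1.

*Case σ_j = 0 on J.* The retained rules that fire are determined by ω. By (3), the advantage is at most ε.

*Case σ_j = 1 on J.* Now Y = T + Z, where

$$Z=\sum_{j\notin J}(\sigma_j-1)U_ja_j+\sum_{j=1}^t(1-y_j)U_jb_j$$

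is determined by ω. By (7) and (3), the advantage is at most

$$P_+(Z\ge-h)-P_-(Z\ge h+1)\ \le\ \varepsilon+P_-(|Z|\le h).$$

The nonzero values of 1 − y_j lie in {1, −1, −2}. One of them therefore occurs on a set J′ of at least ηt/6 = δt positions. Under the uniform measure P, fix all bits except the b_j with j ∈ J′. Then Z is a constant plus a nonzero multiple of a copy of X_{J′}. So (2) gives P(Z = x) ≤ √(ερ) for every x. By (3),

$$P_-(|Z|\le h)\le\sqrt{\varepsilon/\rho}\,(2h+1)\sqrt{\varepsilon\rho}=(2h+1)\varepsilon .$$

This proves (8).

A set with advantage x makes (1−x)m₀ errors on the core, and m = 2(m₀+E). Since h is constant and E = O(tm₀/k), every S satisfies

$$\frac{z(S)}m\ \ge\ \frac12-O\!\left(\varepsilon+e^{-\kappa t}+\frac tk\right)\ \ge\ \begin{cases}\frac12-O(t/k) & \text{if } c<c',\\[2pt] \frac12-O(t/k+t^{-1/2}) & \text{if } c=c'.\end{cases} \tag{9}$$

The same argument applies to the full rule set in the yes case, since there every y_j is at least 2.

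**6. Choice of parameters.** The construction takes time polynomial in N, k and 2^t.

For part (a), assume N ≥ k. Take t = ⌈C₁ log k⌉ if c < c′, and t = ⌈k^{2/3}⌉ if c = c′. Then (9) is the stated bound.

For part (b) with c < c′, take t = ⌈2C₁ log N⌉ and k = n. For large N we have N ≤ n ≤ N², so C₁ log n ≤ t = O(log n). The construction is polynomial in N, and (9) again applies.

For part (b) with c = c′, take t = N² and k = n = Θ(N³). The loss in (9) is O(1/N) = O(n^{−1/3}), but the core is too large to list. Instead, draw N⁶ independent instances from each of its classes and repeat each one Λ times. Rejection sampling does this efficiently, since ρ = Ω(1/N).

By Hoeffding's inequality, a sampled frequency is off by x or more with probability at most 2exp(−2x²N⁶). Apply this with x = 1/N to the diagnoses of all 2ⁿ subsets, and with x = 1/N² to the firings of all n rules. With probability 1 − o(1), every advantage changes by at most 2/N, and the firing counts are within a factor 1 ± c/4 of e·m₀/(2N). Then (6) holds, steps 3 and 4 apply unchanged, and (9) holds with a further loss of O(1/N). □

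### 4.3 Recognizing sociopathicity

**Corollary 1.** *Let F be Mycin's function and fix ζ > 0. Consider calibrated knowledge bases with strengths in [1/2, 1) whose full rule set makes at least (1/2 − ζ)m errors. It is NP-hard to distinguish those with z\* = 0 from those that are not sociopathic. In particular, deciding sociopathicity of calibrated knowledge bases is NP-complete for this F.*

**Proof:** We may assume ζ < 1/2. Fix an integer s ≥ 1/ζ. Build the core with c = c′ = 1/2 and Λ = s, and with t a constant so large that (8) is at most 1/s.

Add a confirming rule Ω with ratio λ_Ω = 2^{3t+1}. It fires on all positive core instances and on s−1 of the s copies of each negative one. At most 3t disconfirming rules fire on a core instance, so Ω outweighs them all.

Any set containing Ω thus has advantage at most 1/s. The full set attains this value, because Y ≤ T < 0 on the negative instances that Ω misses. In the no case, sets without Ω also have advantage at most 1/s, by (8).

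Take R = 16sλ_Ω copies of this structure, with disjoint rules. All demands, including that of Ω, are integers between 0 and E = λ_Ω m₀. Calibrate as in step 3 with this E, listing the θ rules first. By (6), their total demand is at least Rtm₀/16 ≥ E, so each new positive instance receives one.

The full set is correct on all new instances. Its error rate is

$$\frac{R(1-1/s)}{2(R+\lambda_\Omega)}\ \ge\ \frac12-\frac1s .$$

In the no case it is optimal on every copy of the core, and hence optimal overall. In the yes case, deleting each Ω and proceeding as in step 4 leaves no errors.

Membership in NP holds because a diagnosis is computed by comparing two products of rationals. □

## 5 A Reduction Algorithm with a Guarantee

The algorithm uses one method when many confirming rules fire and another when few do. Let D_i be the number of confirming rules that fire on instance i, and let d be the mean of D_i over the positive instances. If z\* = 0, then d ≥ 1.

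### 5.1 The algorithm

- **Step 1.** Form two candidates: the empty set, and the set of all confirming rules.
- **Step 2.** Form a random candidate that retains each confirming rule independently with probability c/k, and no other rule.
- **Step 3.** This step applies only if c = c′. For x ∈ [0,1]ⁿ, let W_i(x) be the sum of 1 − x_j over the confirming rules firing on instance i, plus the sum of x_j over the disconfirming ones. By linear programming, find x with W_i(x) ≤ D_i − 1 on positive instances and W_i(x) ≥ D_i on negative ones. Form a random candidate that retains each rule j independently with probability x_j.
- **Step 4.** In each random candidate, fix the choices one at a time, never increasing the conditional expectation of z.
- **Step 5.** Output the best candidate.

The expectations in step 4 are sums of tail probabilities of sums of independent bits. Dynamic programming computes them exactly in polynomial time.

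### 5.2 Analysis

**Lemma 3.** *Let W be a sum of independent bits and μ ≥ 0 an integer. If 𝔼W ≤ μ, then P(W ≤ μ) ≥ 1/2 + 1/(9√(μ+1)). If 𝔼W ≥ μ, the same bound holds for P(W ≥ μ).*

**Proof:** Let there be ν bits. If μ = 0 or μ ≥ ν, the event is certain. Otherwise, by monotonicity, we may assume 𝔼W = μ. Let B be binomial with parameters ν and μ/ν. We use three known facts.

- P(W ≤ μ) ≥ P(B ≤ μ) and P(W ≥ μ) ≥ P(B ≥ μ) (Hoeffding, 1956).
- 1/2 − P(B < μ) = τ·P(B = μ) for some τ ∈ [1/3, 2/3] (Jogdeo and Samuels, 1968).
- P(B = μ) ≥ (8μ(1−μ/ν))^{−1/2} (MacWilliams and Sloane, 1977, chapter 10).

Both tails are therefore at least 1/2 + 1/(3√(8μ)), which implies the claim. □

**Theorem 2.** *Let F be the sum or Mycin's function. Given a member of K(c, c′, k) with z\* = 0, the algorithm finds in deterministic polynomial time a set S with*

$$\frac{z(S)}m\ \le\ \frac12-\frac{c^2d}{8k}\ \le\ \frac12-\frac{c^2}{8k}.$$

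*If c = c′, then moreover*

$$\frac{z(S)}m\ \le\ \frac12-\max\left(\frac{c^2d}{8k},\frac1{9\sqrt{2d}}\right)\ \le\ \frac12-\frac1{11}\left(\frac{c^2}{k}\right)^{1/3}.$$

**Proof:** By (1), each confirming rule has x₂ ≤ (1−c)x₁. Summing over these rules shows that the mean of D_i on the negative instances is at most (1−c)d.

The candidate of step 2 diagnoses instance i as positive with probability 1 − (1−c/k)^{D_i}. Since D_i ≤ k, this lies between (1−c/2)cD_i/k and cD_i/k. The expected true and false positive rates p and q thus satisfy

$$p-q\ \ge\ \frac{cd}{k}\Big(1-\frac c2-(1-c)\Big)=\frac{c^2d}{2k}=:\Gamma .$$

Write m₊/m = 1/2 + y. If |y| ≥ Γ/4, a candidate of step 1 has error rate at most 1/2 − Γ/4. Otherwise the expected error rate in step 2 is

$$\tfrac12-\tfrac{p-q}2+y(1-p-q)\ \le\ \tfrac12-\tfrac\Gamma4 .$$

This proves the first bound.

Now let c = c′. If x is the indicator vector of a rule set, then D_i − W_i(x) is the number of retained confirming rules firing on i minus the number of retained disconfirming ones. So the constraint for instance i in step 3 holds exactly when that instance is diagnosed correctly. The program is feasible because z\* = 0.

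By Lemma 3, the rounded solution is correct on instance i with probability at least 1/2 + 1/(9√(D_i+1)). The mean of D_i + 1 over all instances is at most d + 1 ≤ 2d. Jensen's inequality gives an expected error rate of at most 1/2 − 1/(9√(2d)).

Finally, max(A,B) ≥ (AB²)^{1/3}. For our two gains, AB² = c²/(1296k), and 1296 < 11³. □

### 5.3 Sharpness of the guarantee

Theorems 1 and 2 give the following gains over error rate 1/2. They apply to calibrated knowledge bases with z\* = 0, for fixed c and c′.

| Strengths | Rules firing per instance | Guaranteed gain | Limit on any efficient guarantee |
|---|---|---|---|
| c = c′ | at most k | Ω(k^{−1/3}) | O(k^{−1/3}), unless P = NP |
| c = c′ | unrestricted | Ω(n^{−1/3}) | O(n^{−1/3}), unless NP ⊆ BPP |
| c < c′ | at most k | Ω(1/k) | O(log k / k), unless P = NP |
| c < c′ | unrestricted | Ω(1/n) | O(log n / n), unless P = NP |

The logarithmic gap concerns only small d. In section 4.2, confirming rules fire Θ(tm₀) times on Θ(m₀) positive instances, so d = Θ(t). Since t may range from C₁ log k to k/4, (9) shows that the gain d/k in Theorem 2 has the optimal order once d is at least a large constant times log k.

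The rules in the hard examples cover a small fraction of the instances. This is unavoidable for gains this small. By (1), a single confirming rule with coverage x₁ already separates the true and false positive rates by at least cx₁.

## 6 Related Work

The selection problem originates with Wilkins and Buchanan (1986) and Wilkins and Ma (1989). The reduction in the latter uses only positive instances and sets every certainty factor to 1. Each instance has its own combination function, which can decrease when confirming evidence is added. Theorem 1 removes these features and replaces exact hardness by a nearly optimal gap.

Valtorta and Loveland (1992) prove hardness of adjusting numerical parameters in belief networks. Kolaitis et al. (2019) study the selection of Horn rules without strengths, and relate its approximability to variants of set cover. In their model a perfect subset is easy to find when it exists: keep the rules that produce no false positives.

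The closest results concern linear classifiers. Pitt and Valiant (1988) show that fitting a threshold function with 0/1 weights is NP-complete. Amaldi and Kann (1995) study the approximability of feasible subsystems of linear relations, including binary variables. Guruswami and Raghavendra (2009) prove that accuracy 1/2 + ε is NP-hard for halfspaces when accuracy 1 − ε is possible, and Feldman et al. (2012) extend this to data nearly fitted by a monomial. Ten Cate (2026) classifies weak approximability for propositional formulas over a fixed basis.

None of these results ties the weights to the statistics of the sample. The halfspace results also need imperfectly separable data, since linear programming handles the separable case. We know of no earlier approximation bounds for calibrated rule selection.

Several techniques here are borrowed. Guruswami and Raghavendra use random combinations of equations to make positive and negative examples nearly indistinguishable. Amplifying gaps by expander walks follows Alon et al. (1995). Lemma 2(b) draws on the near uniformity of random subset sums (Impagliazzo and Naor, 1996) and on the use of weights with small Fourier coefficients to build hard halfspaces (Sherstov, 2019). Its treatment of frequencies is the classical division into major and minor arcs. Randomized rounding and its derandomization are due to Raghavan and Thompson (1987) and Raghavan (1988).

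## 7 Summary and Conclusion

With threshold zero and either additive or Mycin combination, rule deletion remains hard when all certainty factors are statistically exact and a perfect subset exists. For rules of one fixed strength, the best polynomial gain over guessing has order k^{−1/3}, unless P = NP. Allowing the strengths to vary over any fixed interval, however short, lowers it to k^{−1+o(1)}.

We have not closed the gap between 1/k and (log k)/k for unequal strengths, nor made the reduction for the n^{−1/3} bound deterministic. Nonzero thresholds also remain to be treated.

## Appendix 1: Calculating Masking Weights

We prove Lemma 2. Write ‖x‖ for the distance from x to the nearest integer. The characteristic function of X_J satisfies

$$\big|\mathbb E\,e^{2\pi i\alpha X_J}\big|=\prod_{j\in J}|\cos\pi\alpha U_j|. \tag{10}$$

**Part (a).** For |α| ≤ 1/2, the product is at most exp(−π²α²δt/2). Fourier inversion gives P(X_J = x) = O(t^{−1/2}). Taking a difference inserts a factor of modulus at most 2π|α|, so consecutive probabilities differ by O(1/t). Also ρ = 4^{−t}·$\binom{2t}{t+1}$ = Ω(t^{−1/2}). Hence (2) holds with ε = O(t^{−1/2}).

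**Part (b).** Put

$$L=\lceil12/\delta\rceil,\quad h=L!,\quad \beta=\frac1{8L},\quad H=\lfloor\gamma M\rfloor,\quad Q=10tM .$$

We use the frequencies α ∈ {0, 1/Q, …, (Q−1)/Q}. Call α *major* if ‖qα‖ < L/H for some integer 1 ≤ q < L, and *minor* otherwise.

For each q, this condition defines q arcs of total length 2L/H. So there are at most L(2LQ/H + L) = O(Q/M) major frequencies. Each has ‖hα‖ = O(1/M), because q divides h.

*Claim.* If α is minor, at most a fraction 2/L of the integers U ∈ [M, M+H) have ‖αU‖ < β.

We first find a positive integer s ≤ H/L with ‖ℓsα‖ ≥ 2β for all 1 ≤ ℓ < L. If s = 1 does not work, then some q < L has x = ‖qα‖ ∈ [L/H, 2β). Put s′ = ⌈2β/x⌉ and s = qs′. Then s′x ∈ [2β, 4β). For 1 ≤ ℓ < L we have ℓs′x < 1/2, so ‖ℓsα‖ = ℓs′x ≥ 2β. Also s < 4βL/x ≤ H/(2L).

Among any L consecutive terms of a progression with difference s, at most one can now have ‖αU‖ < β. The number of such U in the interval is therefore at most s⌈H/(Ls)⌉ ≤ 2H/L. This proves the claim.

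*Choosing the weights.* Let ν(α) count the weights chosen so far with ‖αU_j‖ < β. Choose each successive U_j ∈ [M, M+H) to minimize the sum of 2^{ν(α)} over the minor frequencies. This takes time polynomial in M.

By the claim, a uniformly random choice multiplies the sum by at most 1 + 2/L in expectation, so the best choice does no worse. After t choices, every minor α has

$$\nu(\alpha)\le\log Q+3t/L\le\delta t/2,$$

provided that C₀ ≥ 8/δ and M is large enough for Q ≤ M².

If |J| ≥ δt, at least δt/2 factors in (10) are then at most cos πβ. For large C₀, (10) is thus at most M^{−2} at every minor frequency.

*Verifying (2).* We have 0 ≤ X_J < 2tM and Q > 2tM + h. Fourier inversion modulo Q therefore gives P(X_J = x) exactly for all x ∈ [−h, 2tM+h], which covers every nontrivial case of (2). Separating major and minor frequencies,

$$P(X_J=x)\le O(1/M)+M^{-2}=O(1/M).$$

Taking a difference with step h inserts a factor of modulus |e^{2πihα} − 1|. This is O(1/M) at major frequencies and at most 2 elsewhere. Hence

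$$|P(X_J=x+h)-P(X_J=x)|=O(M^{-2}). \tag{11}$$

Finally, T is the difference of two independent copies of X_{[t]}, which takes at most 2tM values. The Cauchy–Schwarz inequality gives P(T = 0) ≥ 1/(2tM). Conditioning on the second copy and applying (11) gives

$$\rho\ \ge\ \frac1{2tM}-O(M^{-2})\ \ge\ \frac1{4tM}.$$

So (2) holds with ε = O(t/M) = O(M^{−1/2}). □
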